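# When Can the Moduli of the Multidimensional Chinese Remainder Theorem Be Made to Commute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust multidimensional Chinese remainder theorem (MD-CRT) was first obtained for matrix moduli that are pairwise commutative and coprime after division by a greatest common left divisor, and was later extended to general moduli. Commutativity, however, depends on the bases chosen for the lattices of the moduli, while the congruences do not. In this paper, we ask when it can be restored by changing these bases. We first show that commutativity and coprimeness can be achieved together if and only if one determinant identity holds. This identity always holds for two moduli. We then show that commutativity alone behaves very differently. From any integer polynomial, we construct in polynomial time a set of triangular moduli that can be made to commute if and only if the polynomial has a rational zero. Hence, when the dimension and the number of moduli are part of the input, the problem is NP-hard, and it is undecidable given the recently announced negative solution of Hilbert's tenth problem over the rationals. We also obtain moduli that can be made to commute modulo every integer, but not exactly.

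## I. Introduction

The Chinese remainder theorem (CRT) recovers an integer from its remainders, and its robust version tolerates small remainder errors when the moduli share a common factor [1]. In the multidimensional (MD) setting, the unknown is an integer vector and the moduli are nonsingular integer matrices. Xiao, Xia, and Wang [2] proved a robust MD-CRT for moduli

$$\mathbf M_i=\mathbf G\boldsymbol\Gamma_i,\qquad \boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_L\ \text{pairwise commutative and coprime}. \tag{1}$$

Xiao, Huo, and Xia [3] removed this constraint. Guo and Xia subsequently constructed non-commuting coprime moduli [4] and developed a multi-stage reconstruction [5].

A congruence modulo $\mathbf M_i$ depends only on the lattice generated by $\mathbf M_i$, and so does the sampling pattern that produces it. Replacing $\mathbf M_i$ by $\mathbf M_i\mathbf U_i$, with $\mathbf U_i$ unimodular, changes neither, but it can create or destroy commutativity. Observing that given matrices do not commute therefore does not show that their lattices lie outside the class (1). This raises the question of which moduli can be made to commute. To our knowledge, it has not been studied for general sets of moduli.

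In this paper, we give two contrasting answers. First, the full constraint (1) can be restored if and only if

$$|\det\mathbf R|\,|\det\mathbf G|^{L-1}=\prod_{i=1}^L|\det\mathbf M_i|, \tag{2}$$

where $\mathbf G$ is a greatest common left divisor and $\mathbf R$ is a least common right multiple of the moduli. In that case the $\boldsymbol\Gamma_i$ can even be made diagonal. Since (2) always holds for $L=2$, all the two-sampler examples of [3] satisfy (1) after a change of bases.

Second, and this is our main result, deciding whether commutativity alone can be restored is at least as hard as deciding whether an integer polynomial has a rational zero. Here the dimension and the number of moduli are part of the input. The reduction is unconditional. Combined with the recent preprints [6], [7], it shows that no algorithm recognizes the moduli that can be made to commute.

The first result is elementary, and for two matrices it is a form of the Smith–McMillan decomposition familiar in multirate signal processing [8], [9]. The second uses two earlier ideas. One is von Staudt's encoding of equations by points and lines, which Sturmfels [10] related to rational solvability. The other is the *frame* of a graded algebra, introduced by Jelisiejew [11] to prove Vakil's Murphy's law [12], up to retraction, for Hilbert schemes of points. Murphy's law concerns singularity types, which do not record rational points. The new steps here are a set of lattices whose commuting bases force a prescribed algebra, an algebra whose graded lifts force a prescribed configuration, and the descent of that configuration to the rationals.

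The remainder of the paper is arranged as follows. Section II collects preliminaries, and Section III recalls previous results. Section IV treats the full constraint (1), and Section V treats commutativity alone. Section VI concludes.

*Notations:* Matrices are bold capitals, and $\mathbf I$ is the identity. We write $\mathbb F_7$ for the field with seven elements, $\mathbb Z_{(7)}$ for the rationals with denominator prime to $7$, $\mathbb Z_7$ and $\mathbb Q_7$ for the $7$-adic integers and numbers, and $K$ for an algebraic closure of $\mathbb Q_7$. We put $q=7^5$. The symmetric algebra of a module $V$ is $\operatorname{Sym}V=\bigoplus_d\operatorname{Sym}^dV$. All algebras, other than full matrix algebras, are commutative with identity.

## II. Preliminaries

1) *Lattices, divisors, and multiples:* A modulus is a nonsingular $\mathbf M\in\mathbb Z^{D\times D}$, and $\mathcal L(\mathbf M)=\mathbf M\mathbb Z^D$. A greatest common left divisor (gcld) $\mathbf G$ and a least common right multiple (lcrm) $\mathbf R$ of $\{\mathbf M_i\}$ are characterized by $\mathcal L(\mathbf G)=\sum_i\mathcal L(\mathbf M_i)$ and $\mathcal L(\mathbf R)=\bigcap_i\mathcal L(\mathbf M_i)$. Two moduli are coprime if their lattices sum to $\mathbb Z^D$.

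2) *Commutability:* A *rebasing* replaces each $\mathbf M_i$ by $\mathbf M_i\mathbf U_i$ with $\mathbf U_i$ unimodular. A set of moduli is *commutable* if some rebasing is pairwise commutative. Rebasing preserves coprimeness. Thus (1) can be restored exactly when the matrices $\mathbf G^{-1}\mathbf M_i$ are pairwise coprime and commutable. This does not depend on the choice of $\mathbf G$, since commuting bases can be conjugated by a unimodular matrix.

3) *Unimodular matrices:* The reduction $\mathrm{SL}_D(\mathbb Z)\to\mathrm{SL}_D(\mathbb Z/N)$ is onto for every $N$ [13].

4) *Lifts:* A *lift* of a finite $\mathbb F_7$-algebra $S$ over $\mathbb Z$, $\mathbb Z_{(7)}$, or $\mathbb Z_7$ is an algebra, free of finite rank over that ring, whose reduction modulo $7$ is isomorphic to $S$. A *graded lift* also carries the grading. Over a local ring, a map of finite free modules that is injective modulo the maximal ideal has a free cokernel.

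5) *Descent:* A subspace of $K^n$ stable under every field automorphism of $K$ is spanned by rational vectors. Indeed, its reduced echelon basis is fixed, and the fixed field is $\mathbb Q$.

6) *A divisibility fact:* Let $E,V$ be vector spaces. Let $\pi:E\to V$ and $c:E\to\operatorname{Sym}^dV$, $d\ge1$, be linear maps with $\pi(e')c(e)=\pi(e)c(e')$ for all $e,e'$. Suppose that $\operatorname{rank}\pi\ge2$, or that $d=1$ and $c(E)\subseteq\pi(E)$. Then $c(e)=\pi(e)w$ for a fixed $w\in\operatorname{Sym}^{d-1}V$.

To see this, assume $\pi\neq0$ (otherwise $c=0$) and take $\pi(e_0)\ne0$. Then $\pi(e_0)$ divides $c(e_0)$, by unique factorization if the rank is at least two and by hypothesis if it is one. Now cancel $\pi(e_0)$ in the identity with $e'=e_0$.

7) *Regular sequences:* In a finitely generated, positively graded algebra over a field, a regular sequence of homogeneous elements of positive degree stays regular when its terms are permuted or raised to powers [14, §16].

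## III. Previous Results

Let $\lambda(\mathbf M)$ be the length of a shortest nonzero vector of $\mathcal L(\mathbf M)$, and let $\mathbf G_{ij}$ be a gcld of $\mathbf M_i$ and $\mathbf M_j$. Under (1), a vector in the reconstruction range of [2] is recovered within $\tau$ whenever the remainder errors are at most $\tau<\lambda(\mathbf G)/4$. For general moduli, the corresponding bound in [3] is $\max_i\min_{j\ne i}\lambda(\mathbf G_{ij})/4$. Both bounds, and the size $|\det\mathbf R|$ of the range, are invariant under rebasing. The representatives of the remainders and the shape of the range are not, and we make no claim about them.

The following result has so far appeared in preprints. It is used only in part (ii) of Corollary 2.

**Proposition 1 ([6]; see also [7]).** No algorithm decides whether a polynomial with integer coefficients, in a number of variables given as part of the input, has a rational zero.

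## IV. Commutability Together with Coprimeness

**Theorem 1.** Let $\mathbf M_1,\dots,\mathbf M_L$ be moduli with gcld $\mathbf G$ and lcrm $\mathbf R$. The following are equivalent.

(a) Some rebasing satisfies (1).

(b) The identity (2) holds.

(c) Some rebasing has the form $\mathbf G'\mathbf D_i$, where $\mathbf G'$ is a gcld and the $\mathbf D_i$ are pairwise coprime diagonal integer matrices.

*Proof.* After left division by $\mathbf G$, we may assume $\mathbf G=\mathbf I$. Put $\Lambda_i=\mathcal L(\mathbf M_i)$ and consider

$$\rho:\mathbb Z^D\to\bigoplus_{i=1}^L\mathbb Z^D/\Lambda_i .$$

Its kernel is $\mathcal L(\mathbf R)$, so (b) says that $\rho$ is onto.

Assume (a). For $j\ne i$, the matrix $\boldsymbol\Gamma_j$ acts on $\mathbb Z^D/\Lambda_i$ by commutativity, and this action is onto by coprimeness. Hence $\rho$ maps $(\prod_{j\ne i}\boldsymbol\Gamma_j)\mathbb Z^D$ onto the $i$-th summand, which gives (b). This implication is also in [2].

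Assume (b), and let $\ell^e$ be an exact prime power divisor of $|\det\mathbf R|$. Decompose the $\ell$-parts of all the groups $\mathbb Z^D/\Lambda_i$ into nontrivial cyclic groups. Each corresponding component of $\rho$ is given by an integer row vector. Since $\rho$ is onto, these rows are linearly independent modulo $\ell$.

Complete them to a $D\times D$ matrix $\mathbf V_\ell$ that is invertible modulo $\ell$. Multiply one row by an integer prime to $\ell$ so that $\det\mathbf V_\ell\equiv1\pmod{\ell^e}$. This changes the kernel of no component. By the CRT and 3), some $\mathbf V\in\mathrm{SL}_D(\mathbb Z)$ is congruent to $\mathbf V_\ell$ modulo $\ell^e$ for every $\ell$. Then

$$\Lambda_i=\{\mathbf m:\ (\mathbf V\mathbf m)_k\equiv0 \pmod{d_{ik}}\ \text{ for }1\le k\le D\},$$

where $d_{ik}$ is the product of the orders of those cyclic groups that occupy row $k$ and belong to $\mathbb Z^D/\Lambda_i$. For fixed $k$, each prime divides at most one $d_{ik}$. Thus (c) holds with $\mathbf G'=\mathbf V^{-1}$ and $\mathbf D_i=\operatorname{diag}(d_{i1},\dots,d_{iD})$.

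Finally, (c) clearly implies (a). ∎

**Corollary 1.** Whether (1) can be restored is decidable in polynomial time. For $L=2$, it can always be restored.

*Proof.* The determinants in (2) are computed from Hermite normal forms [15]. For $L=2$, (2) follows from $(\Lambda_1+\Lambda_2)/\Lambda_1\cong\Lambda_2/(\Lambda_1\cap\Lambda_2)$. ∎

**Example 1.** The first frequency estimation experiment in [3] uses the non-commuting factors $\boldsymbol\Gamma_1=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $\boldsymbol\Gamma_2=\left(\begin{smallmatrix}2&2\\1&3\end{smallmatrix}\right)$. We have

$$\boldsymbol\Gamma_1\begin{pmatrix}2&1\\-1&0\end{pmatrix}=\begin{pmatrix}1&2\\0&1\end{pmatrix}\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad
\boldsymbol\Gamma_2\begin{pmatrix}3&1\\-1&0\end{pmatrix}=\begin{pmatrix}1&2\\0&1\end{pmatrix}\begin{pmatrix}4&0\\0&1\end{pmatrix}.$$

Absorbing the common unimodular factor into the gcld leaves diagonal coprime factors.

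In contrast, the three sublattices of index $2$ in $\mathbb Z^2$ are pairwise coprime with lcrm $2\mathbf I$. Since $4\ne2^3$, they are not commutable. ∎

## V. Commutability of General Moduli

Fix a polynomial $g\in\mathbb Z[t_1,\dots,t_r]$, given as a list of monomials and coefficients. We construct in turn a plane configuration, a graded algebra $C$, a larger algebra $S$, and a set of moduli. We will show that commuting bases yield a lift of $S$, that this yields a graded lift of $C$, and that this yields a rational zero of $g$.

### A. From a polynomial to a configuration

By a *system* we mean the equations $\xi_0=0$ and $\xi_1=1$, together with equations of the form

$$\xi_k=\xi_i\xi_j+\xi_l \tag{3}$$

in unknowns $\xi_0,\dots,\xi_m$. We always include the trivial equations

$$\xi_l=\xi_0\xi_j+\xi_l,\quad \xi_l=\xi_i\xi_0+\xi_l,\quad \xi_j=\xi_1\xi_j+\xi_0,\quad \xi_i=\xi_i\xi_1+\xi_0$$

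for all indices.

**Lemma 1.** From $g$ one can compute in polynomial time a system $\Sigma$ and a solution $\xi^\circ$ of $\Sigma$ in $\mathbb Z/q$ with the following properties.

(i) If $\Sigma$ has a rational solution, then $g$ has a rational zero.

(ii) If $g$ has a rational zero, then $\Sigma$ has an integer solution congruent to $\xi^\circ$ modulo $q$.

(iii) If $g$ has a zero in $\mathbb Z_7^r$, then $\Sigma$ has a solution in $\mathbb Z_7$ congruent to $\xi^\circ$ modulo $q$.

*Proof.* Let $h(y_0,\dots,y_r)$ be the homogenization of $g$ in degree $\max(1,\deg g)$, and consider

$$h(y)=0,\qquad qy_0=q^2+w_1^2+w_2^2+w_3^2+w_4^2. \tag{4}$$

The zero vector solves (4) modulo $q$. A rational solution has $y_0>0$ and so gives a zero of $g$.

Conversely, let $(a_1/b,\dots,a_r/b)$ be a zero of $g$ with $b\ge1$, and write $b-1=\sum_{i=1}^4v_i^2$. Then $y_0=qb$, $y_i=qa_i$, $w_i=qv_i$ is a solution divisible by $q$. For a zero in $\mathbb Z_7^r$, use the same formulas with $b=1$.

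Now write each equation in (4) as an equality of polynomials with nonnegative coefficients. Evaluate both sides by steps of the form (3), using repeated doubling and squaring and a new unknown for each step. Express the final equalities as $\xi_k=\xi_0\xi_0+\xi_l$. Each new unknown is an integer polynomial in $y,w$, and evaluating at $y=w=0$ gives $\xi^\circ$. ∎

A solution $\xi$ of $\Sigma$ in a ring $\Bbbk$ defines points and lines in $W=\Bbbk^3$, with coordinates $(X,Y,Z)$. The points are the spans of

$$P_{jk}=(\xi_j,\xi_k,1),\qquad \Omega_i=(1,\xi_i,0),\qquad \Omega_\infty=(0,1,0),$$

and the lines are

$$H_{il}:\ Y=\xi_iX+\xi_lZ,\qquad H_j:\ X=\xi_jZ,\qquad H_\infty:\ Z=0 .$$

We treat these names as distinct *labels*, even when the subspaces coincide, and write $W_a$ for the subspace with label $a$. The *declared incidences* are

$$\Omega_i,\Omega_\infty\prec H_\infty,\qquad \Omega_\infty,P_{jk}\prec H_j,\qquad \Omega_i\prec H_{il},$$

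together with $P_{jk}\prec H_{il}$ for each equation (3) of $\Sigma$. All of them hold for every solution.

**Lemma 2.** Suppose that points and lines of the rational projective plane, carrying these labels, satisfy the declared incidences. Suppose also that $\Omega_0,\Omega_\infty,P_{00},P_{11}$ are in general position and that no $P_{jk}$ lies on $H_\infty$. Then $\Sigma$ has a rational solution.

*Proof.* Move the four points to $(1,0,0)$, $(0,1,0)$, $(0,0,1)$, $(1,1,1)$. Then $H_\infty$ is $Z=0$. The lines $H_j$ and $H_{0l}$ show that $P_{jk}=(\alpha_j,\beta_k,1)$, with $\alpha_0=\beta_0=0$ and $\alpha_1=\beta_1=1$.

The line $H_{10}$ contains every $P_{jj}$, so $\alpha_j=\beta_j$. The line $H_{i0}$ contains $P_{00}$ and $P_{1i}$, so $\Omega_i=(1,\alpha_i,0)$. Since $H_{il}$ contains $\Omega_i$ and $P_{0l}$, its equation is $Y=\alpha_iX+\alpha_lZ$. Hence the $\alpha_i$ solve $\Sigma$. ∎

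### B. From the configuration to a graded algebra

For each point or line label $a$, take a free module $Z_a$ of rank $2$, and put

$$V=W\oplus\bigoplus_aZ_a,\qquad E_a=W_a\oplus Z_a\oplus\bigoplus_{b\prec a}Z_b .$$

Add two labels $*$ and $\top$, with $E_*=W$ and $E_\top=V$. Call two distinct labels *linked* if they form a declared incidence or if one of them is $*$ or $\top$. The modules $E_a$ are distinct and have rank at least $3$. If $a\neq b$ are not linked, then $Z_a$ embeds in $V/E_b$.

For every label $a$, take a free module $F_a$ of rank $n_a$, where the $n_a$ are the consecutive integers starting at $\operatorname{rank}V+1$. Put $F=\bigoplus_aF_a$. Define $C(\xi)$ as the quotient of $\operatorname{Sym}(V\oplus F)$ by the ideal generated by:

- $E_aF_a$ for every $a$;
- $VF_aF_b$ for distinct unlinked $a,b$;
- all elements of degree $4$.

Then $C_1=V\oplus F$ and

$$C_2=\operatorname{Sym}^2V\oplus\bigoplus_a(V/E_a)\otimes F_a\oplus\operatorname{Sym}^2F,$$

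$$\begin{aligned}C_3={}&\operatorname{Sym}^3V\oplus\bigoplus_a\operatorname{Sym}^2(V/E_a)\otimes F_a\oplus\bigoplus_a(V/E_a)\otimes\operatorname{Sym}^2F_a\\&\oplus\bigoplus_{\{a,b\}\text{ linked}}\frac{V}{E_a+E_b}\otimes F_a\otimes F_b\oplus\operatorname{Sym}^3F .\end{aligned}$$

For linked labels, either one of $E_a,E_b$ contains the other, or their sum is $W$ plus some of the modules $Z_c$. So all the displayed summands are free, with ranks independent of $\xi$.

From now on, $C$ denotes $C(\xi^\circ\bmod 7)$, an algebra over $\mathbb F_7$.

**Lemma 3.** Let $c:E_a\times F_a\to C_2$ be bilinear, and suppose that

$$e'c(e,f)=e\,c(e',f),\qquad f'c(e,f)=f\,c(e,f') \tag{5}$$

for all $e,e'\in E_a$ and $f,f'\in F_a$. Then $c(e,f)=e\,\mu(f)+\nu(e)f$ for linear maps $\mu:F_a\to C_1$ and $\nu:E_a\to C_1$.

*Proof.* The algebra $C$ is graded by the degrees in $V$ and in each $F_b$. Hence (5) holds for the component of $c$ in each displayed summand of $C_2$. We apply 6) to each component, with the other argument running over a basis.

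For the component in $\operatorname{Sym}^2V$, the first identity gives the form $e\mu(f)$. For the component in $\operatorname{Sym}^2F$, the second gives the form $\nu(e)f$. The second also gives that form for the component in $(V/E_a)\otimes F_a$, applied coordinatewise in $V/E_a$.

Now consider the component in $(V/E_b)\otimes F_b$ with $b\ne a$, and let $\pi:E_a\to V/E_b$ be the projection. If $a,b$ are unlinked, then $\operatorname{rank}\pi\ge2$. If they are linked, the second identity, with $f,f'$ independent, shows that this component vanishes in $V/(E_a+E_b)\otimes F_b$. It therefore lies in $\pi(E_a)\otimes F_b$. In both cases 6) applies to the first identity, coordinatewise in $F_b$, and gives the form $e\mu(f)$. ∎

**Lemma 4.** If $C$ has a graded lift $\mathcal C$ over $\mathbb Z_{(7)}$, then $\Sigma$ has a rational solution.

*Proof.* Put $\widehat{\mathcal C}=\mathcal C\otimes\mathbb Z_7$.

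*Step 1: the zero products lift.* Lift bases of $E_a$ and $F_a$ to elements $\tilde e,\tilde f\in\widehat{\mathcal C}_1$. Suppose that all products $\tilde e\tilde f$ are divisible by $7^k$, as is true for $k=1$. Then $c(e,f)=7^{-k}\tilde e\tilde f\bmod7$ satisfies (5), since $\widehat{\mathcal C}$ is commutative and torsion-free.

Take $\mu,\nu$ from Lemma 3. Subtract $7^k$ times lifts of $\nu(e)$ and $\mu(f)$ from $\tilde e$ and $\tilde f$, respectively. The products are now divisible by $7^{k+1}$. In the limit, we obtain direct summands $E_a',F_a'$ of $\widehat{\mathcal C}_1$ that reduce to $E_a,F_a$ and satisfy $E_a'F_a'=0$.

*Step 2: the incidences lift.* Let $a,b$ be linked, and choose $f\in F_a'$ and $f'\in F_b'$ nonzero modulo $7$. Multiplication by $ff'$ on $\widehat{\mathcal C}_1$ kills $E_a'+E_b'$. Modulo $7$, its kernel is exactly $E_a+E_b$. The rank of a matrix cannot increase under reduction, so $\operatorname{rank}(E_a'+E_b')\le\dim(E_a+E_b)$. The reverse inequality holds for the same reason.

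It follows that all $E_a'$ lie in $V'=E'_\top$, and that $E_a'\subseteq E_b'$ whenever $a\prec b$. Moreover, for a point or line $a$, the direct summand $W_a'=E_a'\cap E_*'$ has rank $\dim W_a$, so it reduces to $W_a$. Thus the $W_a'$ are points and lines in the rank-three module $E_*'$ with all the declared incidences. They satisfy the nondegeneracy hypotheses of Lemma 2, because their reductions do.

*Step 3: the configuration is rational.* Extend scalars to $K$, keeping the notation. We have $\mathcal C_1\otimes K=V'\oplus\bigoplus_aF_a'$. The multiplication map from its symmetric square to $\mathcal C_2\otimes K$ is onto, as it is onto modulo $7$. By counting dimensions, its kernel is exactly $\bigoplus_aE_a'F_a'$.

For nonzero $z\in\mathcal C_1\otimes K$, let $\delta(z)$ be the dimension of $\{w\in\mathcal C_1\otimes K: zw=0\}$. If $zw=0$ with $w\ne0$, the description of the kernel forces one factor into $V'$ and the other into $\bigoplus_aF_a'$. Therefore $\delta(z)\le\dim V'$ for $z\notin V'$, while

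$$\delta(z)=\sum_{a:\ z\in E_a'}n_a>\dim V'\qquad\text{for }z\in V'\setminus\{0\}. \tag{6}$$

Since $\mathcal C$ is defined over $\mathbb Z_{(7)}$, every automorphism of $K$ preserves $\delta$. It thus preserves $V'$ and the function (6).

The indicator functions of distinct nonzero subspaces are linearly independent on $V'\setminus\{0\}$. To see this, evaluate a relation at a nonzero vector that lies in a maximal subspace of the relation and in none of the others. As the $n_a$ are distinct, every automorphism preserves each $E_a'$. By 5), all $E_a'$ and hence all $W_a'$ are defined over $\mathbb Q$. Lemma 2 completes the proof. ∎

### C. From arbitrary lifts to graded lifts

Commuting bases will give a lift with no grading. To recover one, we use a frame as in [11]. Let $B=C[x_1,x_2,x_3]$, and let $x_4,\dots,x_n$ be the standard basis of $C_1=V\oplus F$. With new variables $u_1,\dots,u_n$, put

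$$Q=\sum_{i=1}^nx_iu_i,\qquad A=B[u_1,\dots,u_n]/(Q),\qquad S=A/\big((x)^4+(u)^5\big). \tag{7}$$

These algebras are bigraded by the degrees in $x$ and in $u$. The algebra $S$ agrees with $A$ in bidegrees $(\alpha,\beta)$ with $\alpha\le3$ and $\beta\le4$, and is zero otherwise.

Both $x_1,x_2,Q$ and $u_1,u_2,Q$ are regular sequences in $B[u]$, because the term $x_3u_3$ survives in each quotient. By 7), $Q$ is a nonzerodivisor in $B[u]$, and both $x_1,x_2$ and $u_1,u_2$ are regular sequences in $A$.

Write $S=T/J$ with $T=\mathbb F_7[x,u]$. The ideal $J$ is generated by the relations of $C$ of degree at most $3$, by $Q$, by the quartic monomials in $x$, and by the quintic monomials in $u$.

Order bidegrees first by total degree and then by $x$-degree. Thus $(\alpha,\beta)$ is *negative* if $\alpha+\beta<0$, or if $\alpha+\beta=0$ and $\alpha<0$.

In the next lemma, the case $\alpha+\beta<0$ is due to Jelisiejew [11, Proposition 3.10], and we follow his argument. The additional bidegree $(-1,1)$ is what allows $C$ to have quadratic relations in Lemma 6.

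**Lemma 5.** Every $T$-linear map $\varphi:J\to S$ of negative bidegree $(\alpha,\beta)$ is the restriction of a derivation $\sum_z\theta_z\,\partial/\partial z$ of the same bidegree. Here $z$ runs over the variables and $\theta_z\in S$.

*Proof.* We begin with two observations. Both remain valid with $x$, $\alpha$, and quartics replaced by $u$, $\beta$, and quintics.

First, *if $\alpha<0$ and $\varphi$ kills the quartic monomials in $x$, then $\varphi=0$.* Indeed, a generator $f$ of $J$ has $x$-degree $e\le4$, and $x_1^{4-e}\varphi(f)=\varphi(x_1^{4-e}f)=0$. This equation has $x$-degree at most $3$, so we can cancel the nonzerodivisor $x_1$ of $A$.

Second, *if $\alpha<0$ and*

$$x_j\varphi(mx_i)=x_i\varphi(mx_j)\quad\text{in }A \tag{8}$$

*for all $i,j$ and all cubic monomials $m$ in $x$, then $\varphi=0$.* Here the values of $\varphi$ are regarded as elements of $A$. Iterating (8) gives $x_1^4\varphi(m')=m'\varphi(x_1^4)$ for every quartic monomial $m'$. Taking $m'=x_2^4$ and using regularity shows that $x_1^4$ divides $\varphi(x_1^4)$. The latter has $x$-degree less than $4$, so it is zero. Hence every $\varphi(m')$ is zero, and the first observation applies.

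*Case A: $\alpha\le-2$ or $\beta\le-2$.* The identity (8), or its analogue in $u$, holds in $S$ by $T$-linearity. It lies in a bidegree where $S=A$, unless the values involved vanish for degree reasons. Hence $\varphi=0$.

*Case B: $(\alpha,\beta)=(-1,-1)$.* The quartics in $x$ are killed for degree reasons, so $\varphi=0$.

*Case C: $(\alpha,\beta)=(-1,0)$ or $(0,-1)$.* In the first case, write $\varphi(Q)=\sum\theta_iu_i$ and subtract $\sum\theta_i\,\partial/\partial x_i$, so that $\varphi(Q)=0$. For a cubic monomial $m$ in $x$, we get $\sum_i\varphi(mx_i)u_i=0$ in $A_{(3,1)}$. Thus $\varphi(mx_i)=x_i\psi(m)$ for some $\psi(m)\in B_2$. This gives (8). The second case is the same with $x$ and $u$ interchanged.

*Case D: $(\alpha,\beta)=(-1,1)$.* Subtracting a derivation as in Case C, we again have $\varphi(Q)=0$. Hence $\sum_i\varphi(mx_i)u_i=0$ in $A_{(3,2)}$.

Put $B'=B[1/x_1]$. Eliminating $u_1$, we have $A\subset A[1/x_1]=B'[u_2,\dots,u_n]$. Write $X_i$ for the variables of $T$, to distinguish them from their images $x_i\in B$. Extend $\varphi$ $B'$-linearly to the quartic forms $f\in B'[X]$, and write $\varphi(f)=\sum_{j\ge2}a_j(f)u_j$. With $Y_i=X_i-(x_i/x_1)X_1$, the relation above becomes

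$$\sum_{i,j\ge2}a_j(mY_i)u_iu_j=0$$

for every cubic form $m\in B'[X]$.

For a quadratic form $m''$, the array $a_j(m''Y_iY_l)$ is therefore antisymmetric in $j,i$ and symmetric in $i,l$. Since $2$ is invertible, it is zero. So $\varphi$ kills the quartics in $(Y_2,\dots,Y_n)^2$.

Every operator $f\mapsto\sum_i\theta_i(\partial f/\partial X_i)(x)$ also kills these quartics. Since $4x_1^3$ is invertible, such an operator can take any prescribed values on the remaining basis forms $X_1^4$ and $X_1^3Y_i$. Hence $\varphi$ agrees on quartics with one of these operators, where each $\theta_i\in A[1/x_1]$ has bidegree $(0,1)$.

By regularity of $x_1,x_2$, any $\theta\in A[1/x_1]$ with $x_2^3\theta\in A$ belongs to $A$. From $\varphi(X_2^4)=4x_2^3\theta_2$ we get $\theta_2\in A$. For $i\ne2$, the formula $\varphi(X_2^3X_i)=x_2^3\theta_i+3x_2^2x_i\theta_2$ then gives $\theta_i\in A$. Subtracting $\sum\theta_i\,\partial/\partial x_i$ and applying the first observation finishes the proof. ∎

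**Lemma 6.** If $S$ has a lift $\mathcal R$ over $\mathbb Z$, then $C$ has a graded lift over $\mathbb Z_{(7)}$.

*Proof.* Fix a basis $\mathfrak B$ of $S$ consisting of monomials, and lift the variables $z$ to $\tilde z\in\mathcal R\otimes\mathbb Z_7$. Evaluated at these lifts, $\mathfrak B$ is a basis of $\mathcal R\otimes\mathbb Z_7$. For $f\in\mathbb Z_7[x,u]$ of bidegree $d$, expand $f(\tilde z)$ in this basis, and let $\operatorname{low}(f)$ be the sum of the terms of bidegree less than $d$.

*Step 1: the lifts can be chosen so that $\operatorname{low}=0$.* Suppose that every $\operatorname{low}(f)$ is divisible by $7^k$, as is true for $k=1$. Then $\varphi(\bar f)=7^{-k}\operatorname{low}(f)\bmod7$ defines an $\mathbb F_7$-linear map $T\to S$.

If $\bar f\in J$, then $f(\tilde z)=\operatorname{low}(f)+7h(\tilde z)$, where $h$ is a combination of basis monomials of bidegree at least $d$. Multiply by a variable $z$. The term $7zh$ contributes a multiple of $7^{k+1}$ to $\operatorname{low}(zf)$, so $\varphi(z\bar f)=z\varphi(\bar f)$. Thus $\varphi|_J$ is $T$-linear, and its bihomogeneous components have negative bidegrees. By Lemma 5, it is a derivation $\sum\theta_z\,\partial/\partial z$.

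Subtract from each $\tilde z$ a lift of $\theta_z$ multiplied by $7^k$. For $\bar f\in J$, this changes $f(\tilde z)$ by $-7^k\varphi(\bar f)$ modulo $7^{k+1}$. The basis changes only by multiples of $7^k$, and $f(\tilde z)$ is divisible by $7$. Hence the new $\operatorname{low}(f)$ is divisible by $7^{k+1}$.

Every bihomogeneous $f$ is the sum of such a polynomial and basis monomials, on which $\operatorname{low}$ vanishes. The induction therefore continues, and the lifts converge to ones with $\operatorname{low}=0$.

*Step 2: a rational grading.* The $e$-th power of the ideal generated by the $\tilde z$ in $\mathcal R\otimes\mathbb Q_7$ is now spanned by the basis monomials of total degree at least $e$. This ideal is nilpotent of codimension one, so it is the nilradical. In characteristic zero it equals $\mathfrak n\otimes\mathbb Q_7$, where $\mathfrak n$ is the nilradical of $\mathcal R\otimes\mathbb Q$.

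Let $\mathcal G=\bigoplus_e\mathfrak n^e/\mathfrak n^{e+1}$, a graded $\mathbb Q$-algebra. Then $\mathcal G\otimes\mathbb Q_7$ has basis $\mathfrak B$. In it, each monomial is a $\mathbb Z_7$-combination of basis monomials of the same total degree and at least the same $x$-degree. The coefficients reduce to those in $S$.

*Step 3: the $x$-part is rational.* Let $\mathcal X$ be the span of the $\tilde x_i$ in $\mathcal G_1\otimes\mathbb Q_7$. By Step 2, $\mathcal X^4=0$, and the quotient by the ideal generated by $\mathcal X$ is $\mathbb Q_7[u]/(u)^5$. Consequently

$$\mathcal X\otimes K=\{z\in\mathcal G_1\otimes K:\ z^4=0\}.$$

By 5), $\mathcal X$ is defined over $\mathbb Q$, and so is the subalgebra it generates.

The $\mathbb Z_7$-span of the basis monomials of $u$-degree zero is a lattice in this subalgebra, and it is a graded lift of $B/(x)^4$. Its intersection with $\mathcal G$ is therefore a graded lift of $B/(x)^4$ over $\mathbb Z_{(7)}$.

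Finally, take quotients successively by degree-one lifts of $x_1,x_2,x_3$. At each stage, multiplication by the next one is injective modulo $7$ from degree $e-1$ to degree $e\le3$. By 4), the quotients remain free. The last is a graded lift of $C$. ∎

### D. The moduli

The presentation (7) defines an algebra $S(\xi)$ for any solution $\xi$ of $\Sigma$ in $\mathbb Z/q$, $\mathbb Z_{(7)}$, or $\mathbb Z_7$ that reduces to $\xi^\circ$ modulo $7$. It commutes with reduction of coefficients. Since $C(\xi)$ is free and $Q$ is a nonzerodivisor modulo $7$, item 4) shows that $S(\xi)$ is free with basis $\mathfrak B$.

Put $D=|\mathfrak B|$, and order $\mathfrak B$ by total degree. Let $\mathbf N_1,\dots,\mathbf N_{2n}$ be the matrices of multiplication by the $2n$ variables in $S(\xi^\circ)$, with entries represented in $\{0,\dots,q-1\}$. Each raises the $x$-degree or the $u$-degree by exactly one. So, as integer matrices, they are strictly lower triangular and satisfy $\mathbf N_i^5=\mathbf 0$. Our moduli are

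$$\mathbf M_0=\mathbf I,\qquad \mathbf M_{ij}=7\mathbf I+j\mathbf N_i\quad(1\le i\le2n,\ 1\le j\le5). \tag{9}$$

**Lemma 7.** If the moduli (9) are commutable, then $S$ has a lift over $\mathbb Z$.

*Proof.* Let $\mathbf A_{ij}=\mathbf M_{ij}\mathbf U_{ij}$ be commuting bases. Let $\mathcal R$ be the ring of all integer matrices in the $\mathbb Q$-algebra they generate. It is commutative and free over $\mathbb Z$, and $\mathcal R/7\mathcal R$ embeds in $\mathbb F_7^{D\times D}$.

Take $\mathbf X\in\mathcal R$. Since $\mathbf X$ commutes with $\mathbf A_{ij}$, the matrix $\mathbf M_{ij}^{-1}\mathbf X\mathbf M_{ij}=\mathbf U_{ij}\mathbf X\mathbf U_{ij}^{-1}$ is integral. Hence

$$t\longmapsto(\mathbf I+t\mathbf N_i/7)^{-1}\,\mathbf X\,(\mathbf I+t\mathbf N_i/7)$$

is a polynomial of degree at most $5$ with integral values at $t=0,1,\dots,5$. The Vandermonde determinant of these nodes is prime to $7$, so all the coefficients have entries in $\mathbb Z_{(7)}$. The linear coefficient is $(\mathbf X\mathbf N_i-\mathbf N_i\mathbf X)/7$.

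Thus $\mathbf X\bmod7$ commutes with multiplication by every generator of $S$. It is therefore multiplication by an element of $S$, and $\mathcal R/7\mathcal R$ is a subalgebra of $S$.

Modulo $7$, the matrices $\mathbf A_{i1}$ and $\mathbf N_i$ have the same image. So $\mathbf A_{i1}$ represents a generator of the ideal $z_iS$, where $z_i$ is the $i$-th variable. Since $S$ is local, this generator is $z_i$ times a unit. These elements span the maximal ideal of $S$ modulo its square, so they generate $S$. Hence $\mathcal R/7\mathcal R=S$. ∎

**Theorem 2.** There is a polynomial-time algorithm that, given an integer polynomial $g$, outputs a dimension $D$ and a set of $D\times D$ moduli that is commutable if and only if $g$ has a rational zero. One modulus is $\mathbf I$. All the others are lower triangular, with diagonal entries $7$ and all entries in $[0,5\cdot7^5)$.

*Proof.* The algorithm outputs (9). There are $O(m^2)$ labels, $n=O(m^4)$ variables $x_i$, and $O(n^7)$ monomials of total degree at most $7$. The basis $\mathfrak B$ and the matrices $\mathbf N_i$ are thus found by linear algebra of polynomial size over $\mathbb Z/q$.

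We first prove the necessity. If (9) is commutable, then Lemmas 7, 6, and 4, in this order, give a rational solution of $\Sigma$. By Lemma 1, $g$ has a rational zero.

We next prove the sufficiency. If $g$ has a rational zero, Lemma 1 gives an integer solution $\xi\equiv\xi^\circ\pmod q$. The multiplication matrices $\mathbf N_i'$ of $S(\xi)$ over $\mathbb Z_{(7)}$ commute, are strictly lower triangular, and are congruent to $\mathbf N_i$ modulo $q$. Multiplying them by a common denominator congruent to $1$ modulo $q$, we may take them to be integral. Put

$$\mathbf U_{ij}=\mathbf M_{ij}^{-1}(7\mathbf I+j\mathbf N_i')=\mathbf I+j\,\mathbf M_{ij}^{-1}(\mathbf N_i'-\mathbf N_i). \tag{10}$$

Since $\mathbf N_i^5=\mathbf 0$, the matrix $q\mathbf M_{ij}^{-1}$ is integral. So $\mathbf U_{ij}$ is integral, and its determinant is $1$. The rebased moduli $\mathbf I$ and $7\mathbf I+j\mathbf N_i'$ commute. ∎

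*Remark:* The moduli (9) have gcld $\mathbf I$. Multiplying them all on the left by any modulus $\mathbf G$ gives a set with gcld $\mathbf G$. Theorem 2 therefore applies equally to the commutativity requirement in (1), which concerns the moduli after division by their gcld.

**Corollary 2.** Let the dimension and the number of moduli be part of the input.

(i) Deciding commutability is NP-hard.

(ii) Given Proposition 1, commutability is undecidable, and no computable function of the input bounds the entries of the smallest commuting bases.

*Proof.* For (i), encode a 3-SAT instance by the sum of the squares of the polynomials $t_i^2-t_i$ and of one cubic per clause, and apply Theorem 2. For (ii), an algorithm for commutability would contradict Proposition 1. A computable bound would provide such an algorithm by exhaustive search. ∎

The next consequence shows, unconditionally, that congruence tests cannot detect commutability.

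**Corollary 3.** There is a set of moduli that is not commutable, although for every integer $N\ge2$ some rebasing is pairwise commutative modulo $N$.

*Proof.* Take $g=t^2-2$. By Theorem 2, the moduli (9) are not commutable. However, $g$ has a zero in $\mathbb Z_7$. By Lemma 1(iii), formula (10) gives matrices in $\mathrm{SL}_D(\mathbb Z_7)$ that make the moduli commute.

Modulo a power of any other prime, the matrices $\mathbf U_{ij}=7\mathbf M_{ij}^{-1}$ have determinant $1$ and make the moduli scalar. Combine these choices modulo $N$ by the CRT, and lift them to $\mathrm{SL}_D(\mathbb Z)$ by 3). ∎

## VI. Conclusion

We studied whether the commutativity constraint of the robust MD-CRT can be restored by changing the bases of the moduli. Together with coprimeness, it can be restored exactly when the determinant identity (2) holds, and in particular for any two moduli. Without coprimeness, and with the dimension and the number of moduli unrestricted, the question is at least as hard as Hilbert's tenth problem over the rationals. Given Proposition 1, it therefore has no effective criterion.

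Our construction needs both the dimension and the number of moduli to grow. It leaves open whether commutability is decidable when either is fixed, and whether every two non-coprime moduli are commutable without first removing their gcld.
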